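# POLYNOMIAL-TIME VARIABLE SELECTION AND THE EXACT PRICE OF COLLINEARITY IN SPARSE HIGH-DIMENSIONAL SIGMOID REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a sparse additive model whose components are sigmoid functions with unknown transition rates. The covariates are Gaussian, and the only restriction on their dependence is that all pairwise correlations are bounded in magnitude by some $\rho<1$. A sparse linear model need not even be identifiable under this restriction. We show that the sigmoid model, with $s$ active covariates out of $p$, can be recovered to any fixed accuracy in polynomial time from $s^{1+o(1)}\log p$ observations. No eigenvalue, irrepresentable, marginal signal or local convexity condition is needed. We then find the smallest coefficient that can be reliably selected. When $s^{2+\gamma}\log p\le n\le p$ for some $\gamma>0$, it equals the usual level $\sigma\sqrt{(\log p)/n}$ multiplied by $\exp\{(\pi/\alpha+o(1))\sqrt{(\log s)/\Lambda(\rho)}\}$, where $\alpha$ is the transition rate and $\Lambda$ is an explicit elliptic integral. A polynomial-time procedure attains this level without knowing the covariance matrix or the transition rates, and no procedure improves on it even when both are known.

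*Key words and phrases:* Blaschke product, collinearity, minimax lower bound, nonlinear regression, nonnegative garrote, sigmoid function, sure screening.

## 1. Introduction

High-dimensional covariates, such as gene expression levels, are often strongly dependent, while the theory of variable selection usually requires that they are not. For linear models, the Lasso selects consistently under an irrepresentable condition (Zhao and Yu (2006)), or when the pairwise correlations are of order $1/s$, where $s$ is the number of active covariates (Lounici (2008)). For well-conditioned designs, the smallest selectable coefficient is of order $\sigma\sqrt{(\log p)/n}$ (Wainwright (2009)). For ill-conditioned designs, there is substantial evidence that even prediction at the optimal rate is computationally hard (Zhang, Wainwright, and Jordan (2014); Kelner et al. (2021); Gupte, Vafa, and Vaikuntanathan (2024)).

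Similar conditions appear for additive models. Penalized methods use compatibility or eigenvalue conditions (Meier, van de Geer, and Bühlmann (2009); Huang, Horowitz, and Wei (2010)), which Guo and Zhang (2022) derived from a lower bound on the eigenvalues of a Gaussian correlation matrix. Independence screening assumes instead that every active covariate is visible in its marginal regression (Fan and Lv (2008); Fan, Feng, and Song (2011); Klusowski and Tian (2021)).

Our starting point is the model that Wu et al. (2014) used to reconstruct gene regulatory networks. With standardized covariates and the centered sigmoid of their application, it is

$$Y=\sum_{j=1}^p\beta_jf(X_j,\alpha_j)+\epsilon,\qquad f(x,\alpha)=\frac1{1+e^{-\alpha x}}-\frac12. \tag{1.1}$$

Both the coefficients $\beta_j$ and the transition rates $\alpha_j$ are unknown. From i.i.d. data $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, one wants to find $\mathcal M_*=\{j:\beta_j\ne0\}$ and to estimate the parameters on it. Wu et al. proposed alternating marginal screening with the nonnegative garrote of Breiman (1995). Their garrote theory is for fixed $p$ and needs a consistent initial fit. Their screening theory needs marginal signals and local convexity. The iteration itself was not analyzed.

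In this paper, we ask what is possible for Gaussian covariates if we assume only that no two of them are nearly copies of each other, that is, $|\mathrm{corr}(X_j,X_k)|\le\rho<1$. This assumption is of little use in linear regression. It allows $X_1=(X_2+\dots+X_{k+1})/\sqrt k$ for $k\ge\rho^{-2}$, so the support is not identifiable. Nor does it ease computation. If $G_j$ are independent standard normal variables, an $s$-sparse linear model with any standardized Gaussian design is a $2s$-sparse linear model in $G_j$ and $(X_j+G_j)/\sqrt2$, whose correlations are at most $1/\sqrt2$.

For model (1.1), this assumption is enough. We first give an iteration of garrote and screening steps that starts from zero, runs in polynomial time, and recovers all parameters from a sample nearly linear in $s$. We then show that the minimax threshold for selecting a covariate with transition rate $\alpha$ is

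$$\sigma\sqrt{\frac{\log p}n}\ \exp\left\{(1+o(1))\frac\pi\alpha\sqrt{\frac{\log s}{\Lambda(\rho)}}\right\}, \tag{1.2}$$

in the range of $(n,p,s)$ stated in Section 3. Here

$$\Lambda(\rho)=\int_\rho^1\frac{(1-\rho^2)\,dx}{\sqrt{(x^2-\rho^2)(1-\rho^2x^2)}}=\frac{\pi(1-\rho^2)}{4\,\mathrm{AGM}(1,\rho^2)}, \tag{1.3}$$

and AGM is the arithmetic-geometric mean. The worst collinearity therefore costs a factor larger than every power of $\log s$ and smaller than every power of $s$.

The closest earlier idea comes from the study of neural networks. There, Hermite expansions and Hadamard powers show that nonlinear features of separated vectors have a positive definite Gram matrix (Oymak and Soltanolkotabi (2020); Nguyen, Mondelli, and Montúfar (2021)). Panigrahi, Shetty, and Goyal (2020) studied the role of the activation function, including tanh. That argument concerns fixed features, and it leads to $\log(1/\rho)$ in place of $\Lambda(\rho)$, which is not sharp. We obtain both sides of (1.2) from one of Zolotarev's extremal functions, the Chebyshev–Blaschke product (see Ng and Tsang (2015)). Its Taylor coefficients define the optimal screening statistic, and its zeros are the correlations of a least favorable design.

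The paper proceeds as follows. Section 2 presents the iterative algorithm and its finite-sample guarantee. Section 3 constructs the optimal screening statistic and establishes (1.2). Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. Iterative Garrote and Screening for Sigmoid Additive Models

### 2.1. Method

Suppose the transition rates lie in $[a,A]$. Throughout, $C,C_1,C_2,\dots$ are positive constants depending only on $(\rho,a,A)$, and $C$ may change from line to line. We write $Z$ for a standard normal variable and $\|\cdot\|$ for the $L^2$ norm under the law of the covariates.

Let $\mathcal G=\{\beta f(\cdot,\alpha):\beta\in\mathbb R,\ \alpha\in[a,A]\}$ and $g_j=\beta_jf(\cdot,\alpha_j)$. Since $\alpha$ is not identifiable when $\beta=0$, we measure the discrepancy between $g=\beta f(\cdot,\alpha)$ and $\tilde g=\tilde\beta f(\cdot,\tilde\alpha)$ by

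$$D(g,\tilde g)=|\beta-\tilde\beta|+\min(|\beta|,|\tilde\beta|)\,|\alpha-\tilde\alpha|.$$

For a standard bivariate normal pair with correlation $\Sigma_{jk}$,

$$\mathrm E\{\sin(\xi X_j)\mid X_k\}=e^{-(1-\Sigma_{jk}^2)\xi^2/2}\sin(\xi\Sigma_{jk}X_k). \tag{2.1}$$

Other covariates thus contribute to $\mathrm E\{Y\sin(\xi X_j)\}$ at a rate that decays like $e^{-c\xi^2}$. The contribution of $g_j$ decays only like $e^{-\pi\xi/\alpha_j}$. A frequency of order $\sqrt{\log s}$ therefore isolates $g_j$. The other components still inflate the variance, and we use a garrote fit to remove that inflation.

Take $\xi=C_1\sqrt{\log s}$ and $\kappa=e^{-7\xi/a}$. Put

$$\boldsymbol u(x)=\big(\sin\xi x,\ \sin(\xi+1)x\big),\qquad \boldsymbol c(g)=\mathrm E\{g(Z)\boldsymbol u(Z)\},$$

and let $|\cdot|$ be the maximum norm on such vectors. Let $\mathcal D$ consist of the $2ps$ functions

$$\pm\,\mathrm{sign}(x_j)\mathbf 1\{|x_j|>t_l\},\qquad 1\le j\le p,\quad 0\le l<s,$$

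where $e^{-at_l/2}=1-l/s$.

The algorithm takes a bound $\Delta_0\ge\max_j|\beta_j|$, a number of rounds $T$, and an error probability $\delta\in(0,1)$. Set $L=\log(10pT/\delta)$ and start from $\hat g_j=0$. In round $t=0,\dots,T-1$, put

$$\Delta=2^{-t}\Delta_0,\qquad B=C_2s\Delta,\qquad m=\lceil C_3\kappa^{-2}(s+\sigma^2/\Delta^2)L\rceil .$$

Take two unused batches of $m$ observations, form the residuals $R_i=y_i-\sum_j\hat g_j(x_{ij})$, and perform three steps.

1. **Garrote.** On the first batch, fit nonnegative weights with total budget $B$. Start from uniform weights $w_1$ on $\mathcal D$, and for $i=1,\dots,m$ set
$$h^{(i)}=B\sum_{\phi\in\mathcal D}w_{i,\phi}\phi,\qquad w_{i+1,\phi}\propto w_{i,\phi}\exp\big[-\{h^{(i)}(\boldsymbol x_i)-R_i\}\phi(\boldsymbol x_i)/B\big],$$
with the weights normalized to sum to one. Let $h=m^{-1}\sum_ih^{(i)}$, and write $h(\boldsymbol x)=\sum_jh_j(x_j)$.

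2. **Screening.** On the second batch, compute for every $j$
$$\tilde{\boldsymbol c}_j=\boldsymbol c(\hat g_j+h_j)+\frac1m\sum_i\{R_i-h(\boldsymbol x_i)\}\boldsymbol u(x_{ij}).$$

3. **Marginal refit.** If $|\tilde{\boldsymbol c}_j|\le\kappa\Delta/4$, replace $\hat g_j$ by $0$. Otherwise replace it by a minimizer of $|\boldsymbol c(g)-\tilde{\boldsymbol c}_j|$ over a finite grid in $\mathcal G$. The grid must approximate every $g\in\mathcal G$ with $D(g,\hat g_j)\le\Delta$ to within $\kappa\Delta/8$ in supremum norm. The Appendix gives such a grid with at most $C\kappa^{-2}$ points.

Step 1 is the exponentiated gradient method of Kivinen and Warmuth (1997). Step 2 is a bias correction in the spirit of Zhang and Zhang (2014). Rounds with a shrinking $\ell_1$ radius were used for linear models by Agarwal, Negahban, and Wainwright (2012). Here the individual functions $h_j$ need not estimate anything, since $h$ serves only to reduce variance.

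### 2.2. Finite-sample properties

We use three conditions.

(A1) Each $X_j$ is standard normal, and each pair $(X_j,X_k)$ with $j\ne k$ is bivariate normal with $|\Sigma_{jk}|\le\rho$, where $0<\rho<1$.

(A2) $0<a\le\alpha_j\le A<\infty$ for all $j$.

(A3) The error $\epsilon$ is $N(0,\sigma^2)$ and independent of $\boldsymbol X$.

Condition (A1) involves only pairs. The matrix $\Sigma$ is unknown, and it may be singular even on $\mathcal M_*$.

**Theorem 1.** *Assume* (A1)–(A3), *$|\mathcal M_*|\le s$ with $2\le s\le p$, and $\max_j|\beta_j|\le\Delta_0$. Put $\Delta_T=2^{-T}\Delta_0$. For suitable $C_1,C_2,C_3$, the algorithm uses*

$$n\le e^{C\sqrt{\log s}}\Big(sT+\frac{\sigma^2}{\Delta_T^2}\Big)\log\frac{pT}\delta \tag{2.2}$$

*observations. With probability at least $1-\delta$, its output satisfies*

$$\hat g_j=0\ \text{ for all } j\notin\mathcal M_*,\qquad \max_jD(\hat g_j,g_j)\le\Delta_T.$$

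*It takes $O(nps)$ elementary operations and evaluations of one-dimensional Gaussian integrals.*

**Remark 1.** The selected set equals $\mathcal M_*$ once $\Delta_T<\min_{j\in\mathcal M_*}|\beta_j|$. For bounded noise variance and nonzero coefficients of constant order, $n=s^{1+o(1)}\log p$ suffices. When $\sigma=0$, each additional $s^{1+o(1)}L$ observations halve the error bound.

## 3. The Minimax Threshold for Selection

### 3.1. Method

To obtain the sharp exponent, we replace the sinusoids by a better filter. Define

$$I(\rho)=\int_0^\rho\frac{dx}{\sqrt{(\rho^2-x^2)(1-\rho^2x^2)}}.$$

For odd $d$ and integers $|l|\le(d-1)/2$, let $r_l\in(-\rho,\rho)$ be the point such that the same integrand has integral $2lI(\rho)/d$ from $0$ to $r_l$. Set

$$q(z)=\prod_l\frac{z-r_l}{1-r_lz}=\sum_{k\text{ odd}}q_kz^k,\qquad \eta=\max_{|x|\le\rho}|q(x)|,\qquad K=q'(1), \tag{3.1}$$

where the maximum is over real $x$.

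Let $H_k$ be the orthonormal Hermite polynomials, and put $\varsigma_k=\mathrm E\{\mathrm{sign}(Z)H_k(Z)\}$. The filter is the polynomial

$$\psi(x)=2\sum_{k\le C_4d,\ k\text{ odd}}\frac{q_k}{\varsigma_k}H_k(x). \tag{3.2}$$

It involves neither $\Sigma$ nor the transition rates. By the filter *of level* $\eta_0$ we mean (3.2) for the smallest odd $d$ with $\eta\le\eta_0$.

To screen a response, split the sample into $\lceil16\log p\rceil$ groups of equal size, discarding any remainder. Let $\hat\mu_j$ be the median of the group means of $y_i\psi(x_{ij})$, and select

$$\hat{\mathcal M}=\{j:|\hat\mu_j|>\lambda\}. \tag{3.3}$$

### 3.2. Asymptotic properties

In this section $\sigma>0$. Write

$$N=\frac n{\log p},\qquad \mathcal E(s)=\pi\sqrt{\frac{\log s}{\Lambda(\rho)}}.$$

We begin with a single marginal pass, for which sparsity is not needed.

**Theorem 2.** *Assume* (A1)–(A3) *and $\sum_j|\beta_j|\le B$, and fix $\gamma>0$. Apply* (3.3) *with the filter of level $N^{-1/2}$ and $\lambda=C_5d(\sigma+B)N^{-1/2}$. If $N$ exceeds a constant depending on $(\gamma,\rho,a,A)$, then with probability at least $1-1/p$,*

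$$\Big\{j:|\beta_j|\ge\frac{\sigma+B}{\sqrt N}\,e^{(1+\gamma)\mathcal E(\sqrt N)/\alpha_j}\Big\}\subset\hat{\mathcal M}\subset\mathcal M_*.$$

For sparse models, we run the algorithm of Section 2 on half of the sample and screen its residuals on the other half. We consider sequences of problems that satisfy the following condition.

(B1) $s\to\infty$ and $s^{2+\gamma_0}\log p\le n\le p$, for a fixed $\gamma_0>0$.

**Theorem 3.** *Assume* (A1)–(A3), (B1), *$|\mathcal M_*|\le s$ and $\max_j|\beta_j|\le e^s\sigma$. For every $\gamma\in(0,1)$ there is a polynomial-time selector, using only the data and $(s,\sigma,\rho,a,A,\gamma,\gamma_0)$, such that for all large $s$, with probability at least $1-2/p$,*

$$\Big\{j:|\beta_j|\ge\frac\sigma{\sqrt N}\,e^{(1+\gamma)\mathcal E(s)/\alpha_j}\Big\}\subset\hat{\mathcal M}\subset\mathcal M_*.$$

**Theorem 4.** *Assume* (A3) *and* (B1), *fix $\alpha\in[a,A]$ and $\gamma\in(0,1)$, and let $\alpha_j=\alpha$ for all $j$. Put $c_0=\gamma_0/(6+3\gamma_0)$. There are nonsingular Gaussian designs satisfying* (A1) *with the following property. For every sequence of selectors $\hat{\mathcal M}$, which may depend on $\Sigma$, $\alpha$ and $\sigma$, there are coefficient vectors with $|\mathcal M_*|\le s$ and $\sum_k|\beta_k|\le\sigma$, and indices $j$ with*

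$$\beta_j=\frac\sigma{\sqrt N}\,e^{(1-\gamma)\mathcal E(s)/\alpha},$$

*such that*

$$P\big(j\in\hat{\mathcal M},\ |\hat{\mathcal M}\setminus\mathcal M_*|\le p^{c_0/2}\big)\to0.$$

Theorems 3 and 4 together give (1.2). Above the threshold, all covariates are found with no false positives. Below it, a covariate can be lost even when polynomially many false positives are tolerated.

**Remark 2.** Theorem 2 is also sharp when $B=\sigma$, $n\le p$ and $N\to\infty$. To see this, apply Theorem 4 with $s=\lfloor N^{1/(2+\gamma_0)}\rfloor$ and small $\gamma_0$. On this $\ell_1$ ball, one marginal pass attains the best exponent available to any joint procedure.

**Remark 3.** The identity

$$(x^2-\rho^2)(1-\rho^2x^2)=x^2\{(1-\rho^2)^2-\rho^2(x-1/x)^2\}$$

shows that $\Lambda(\rho)>\log(1/\rho)$. The latter constant results from the choice $q(z)=z^k$, that is, from screening with a single Hermite polynomial. The ratio of the two constants tends to $\pi/2$ as $\rho\to1$. Numerically, $\Lambda(0.5)\approx1.05$ and $\Lambda(0.9)\approx0.165$.

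**Remark 4.** If only $s^{1+\gamma_0}\log p\le n\le p$, Theorem 4 still applies with $\lfloor\sqrt s\rfloor$ in place of $s$. Hence the factor $e^{C\sqrt{\log s}}$ multiplying $\sigma^2/\Delta_T^2$ in (2.2) is unavoidable in this range too, apart from the value of $C$.

## 4. Discussion

Wu et al. (2014) argued from simulations that a known nonlinear form can matter for selection. Our results show how large the difference can be. Under (A1), an additive model that admits linear components is not identifiable. The sigmoid model can be recovered in polynomial time, at a threshold within a factor $s^{o(1)}$ of the classical one.

The proofs of Theorems 2 and 4 use the logistic form only through its representation as a normal scale mixture and the decay of its characteristic function. They therefore apply to the link $\pi^{-1}\arctan(\alpha x)$ with the same filter, and with $\mathcal E(s)/\pi$ in place of $\mathcal E(s)$.

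The results have several limits. They require pairwise normal covariates with known means and variances. They are theoretical, and we have not optimized the constants or examined small samples. The exact exponent for $s\ll N\ll s^2$ remains open. Finally, the models in Theorem 4 contain weak nonzero coefficients, which the selector is free to miss. The threshold could be lower if all nonzero coefficients were known to be large.

## Appendix

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $g,\tilde g\in\mathcal G$.*

(i) *$|g'(x)-\tilde g'(x)|\le CD(g,\tilde g)e^{-a|x|/2}$. Consequently $\|g-\tilde g\|_\infty\le CD(g,\tilde g)$.*

(ii) *If $\xi\ge C$, then $|\boldsymbol c(g)-\boldsymbol c(\tilde g)|\ge e^{-7\xi/a}D(g,\tilde g)$.*

**Proof.** Assume $|\beta|\le|\tilde\beta|$ and write

$$g-\tilde g=(\beta-\tilde\beta)f(\cdot,\tilde\alpha)+\beta\{f(\cdot,\alpha)-f(\cdot,\tilde\alpha)\}.$$

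Both $|\partial_xf|$ and $|\partial_\alpha\partial_xf|$ are at most $Ce^{-a|x|/2}$, and $f(0,\alpha)=0$. This gives (i).

For (ii), put $y=\pi/\alpha$ and $c_\xi(y)=\mathrm E\{f(Z,\alpha)\sin\xi Z\}$. We use the identities

$$f(x,\alpha)=\frac y\pi\int_0^\infty\frac{\sin tx}{\sinh yt}\,dt,\qquad \mathrm E(\sin tZ\sin\xi Z)=\tfrac12e^{-(t-\xi)^2/2}(1-e^{-2t\xi}).$$

Substituting $t=\xi+v$ gives

$$e^{y\xi}c_\xi(y)=\frac y\pi\int_{-\xi}^\infty e^{-yv-v^2/2}\,\frac{1-e^{-2\xi(\xi+v)}}{1-e^{-2y(\xi+v)}}\,dv.$$

The right side is analytic in $\mathrm{Re}\,y>0$. For $y$ in a compact subset of this half-plane, the fraction in the integrand is $O(\xi)$ for all $v$, and it tends to $1$ uniformly on $v\ge-\xi/2$. Hence $e^{y\xi}c_\xi(y)\to\sqrt{2/\pi}\,ye^{y^2/2}$ locally uniformly as $\xi\to\infty$. It follows that $Q=c_{\xi+1}/c_\xi$ tends to $e^{-y}$, together with its derivative. For large $\xi$ we thus have, on $[\pi/A,\pi/a]$,

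$$0<Q\le1,\qquad Q'\le-1/C,\qquad c_\xi\ge e^{-\pi\xi/a}/C.$$

Let $\theta=|\boldsymbol c(g)-\boldsymbol c(\tilde g)|$ and $\tilde y=\pi/\tilde\alpha$. Subtract $Q(\tilde y)$ times the first coordinate of $\boldsymbol c(g)-\boldsymbol c(\tilde g)$ from the second. This gives $|\beta|c_\xi(y)|Q(y)-Q(\tilde y)|\le2\theta$, so

$$|\beta||\alpha-\tilde\alpha|\le Ce^{\pi\xi/a}\theta.$$

The first coordinate and (i) give $|\beta-\tilde\beta|c_\xi(\tilde y)\le\theta+C|\beta||\alpha-\tilde\alpha|$. Therefore $D(g,\tilde g)\le Ce^{2\pi\xi/a}\theta$, and (ii) follows because $2\pi<7$. ∎

**Proof of Theorem 1.** Suppose that a round starts with

$$\hat g_j=0\quad(j\notin\mathcal M_*),\qquad D(\hat g_j,g_j)\le\Delta\quad(\text{all }j). \tag{A.1}$$

This holds in the first round. Conditionally on the earlier rounds, we show that (A.1) holds afterwards with $\Delta/2$, except with probability $10pe^{-L}=\delta/T$. Put $F(\boldsymbol x)=\sum_j(g_j-\hat g_j)(x_j)$, so that $R_i=F(\boldsymbol x_i)+\epsilon_i$.

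*Approximation.* Since $g_j-\hat g_j$ is odd,

$$(g_j-\hat g_j)(x)=\int_0^\infty(g_j-\hat g_j)'(t)\,\mathrm{sign}(x)\mathbf 1\{|x|>t\}\,dt.$$

By Lemma 1(i), each cell $[t_l,t_{l+1})$, with $t_s=\infty$, carries absolute mass at most $C\Delta/s$. Move this mass to $t_l$. For any given $x$, only one cell is affected, so the value changes by at most $C\Delta/s$.

Now sum over the at most $s$ active indices, and take $C_2$ large. Since $\mathcal D$ is symmetric, we obtain a probability vector $w^*$ such that $F^*=B\sum_\phi w^*_\phi\phi$ satisfies $\|F-F^*\|_\infty\le C\Delta$. We also have $\sum_j\|g_j-\hat g_j\|_\infty\le B$.

*Step 1.* Put

$$e_i=h^{(i)}(\boldsymbol x_i)-F^*(\boldsymbol x_i),\qquad \epsilon_i^*=R_i-F^*(\boldsymbol x_i),\qquad z_i=(e_i-\epsilon_i^*)/B.$$

Because $|\phi|\le1$, Hoeffding's lemma bounds the change in Kullback–Leibler divergence:

$$\begin{aligned}\mathrm{KL}(w^*\|w_{i+1})-\mathrm{KL}(w^*\|w_i)&=\frac{z_iF^*(\boldsymbol x_i)}B+\log\sum_\phi w_{i,\phi}e^{-z_i\phi(\boldsymbol x_i)}\\&\le-\frac{z_ie_i}B+\frac{z_i^2}2=\frac{\epsilon_i^{*2}-e_i^2}{2B^2}.\end{aligned}$$

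Summing gives $\sum_ie_i^2\le2B^2\log(2ps)+\sum_i\epsilon_i^{*2}$. As $m\ge L$, the chi-square tail bound gives $\sum_i\epsilon_i^{*2}\le Cm(\sigma^2+\Delta^2)$, except with probability $e^{-L}$.

The variable $S_i=e_i^2/(4B^2)$ lies in $[0,1]$. Its mean given the past is $\bar S_i=\|h^{(i)}-F^*\|^2/(4B^2)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\{\sum_{i\le k}(\bar S_i/2-S_i)\}$ is a supermartingale. Thus $\sum_i\bar S_i\le2\sum_iS_i+2L$, except with probability $e^{-L}$. By convexity,

$$\|h-F\|^2\le C(B^2L/m+\sigma^2+\Delta^2). \tag{A.2}$$

*Step 2.* Condition also on the first batch. Then

$$\mathrm E\tilde{\boldsymbol c}_j-\boldsymbol c(g_j)=\sum_{k\ne j}\mathrm E\{(g_k-\hat g_k-h_k)(X_k)\boldsymbol u(X_j)\}.$$

By (2.1) and $\sum_k\|h_k\|_\infty\le B$, this has norm at most $2Be^{-(1-\rho^2)\xi^2/2}$. Choose $C_1$ so large that this bound is at most $\kappa\Delta/16$ for every $s\ge2$, and that Lemma 1(ii) applies.

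Apply Bernstein's inequality to the terms $(F-h)\boldsymbol u$, which are bounded by $2B$, and the Gaussian tail bound to the terms $\epsilon\boldsymbol u$. Except with probability $8pe^{-L}$, (A.2) gives for all $j$

$$|\tilde{\boldsymbol c}_j-\mathrm E\tilde{\boldsymbol c}_j|\le C\Big\{(\|F-h\|+\sigma)\sqrt{\frac Lm}+\frac{BL}m\Big\}\le C\Big\{(\sigma+\Delta)\sqrt{\frac Lm}+\frac{BL}m\Big\}.$$

For large $C_3$ this is at most $\kappa\Delta/16$. Hence $|\tilde{\boldsymbol c}_j-\boldsymbol c(g_j)|\le\kappa\Delta/8$ for all $j$.

*Step 3.* Every inactive component is now set to zero. For an active component, the grid contains a point whose misfit is at most $\kappa\Delta/4$. In either branch of Step 3, the new estimate therefore satisfies $|\boldsymbol c(\hat g_j)-\boldsymbol c(g_j)|\le3\kappa\Delta/8$. Lemma 1(ii) gives $D(\hat g_j,g_j)\le\Delta/2$, which completes the induction.

*Cost.* If $D(g,\hat g_j)\le\Delta$, then $|\beta-\hat\beta_j|\le\Delta$ and $|\hat\beta_j||\alpha-\hat\alpha_j|\le(1+A)\Delta$. Thus $\alpha$ lies in an interval of length at most $C\Delta/(|\hat\beta_j|+\Delta)$. By Lemma 1(i), it suffices to use mesh $\kappa\Delta/C$ in $\beta$ and mesh $\kappa\Delta/\{C(|\hat\beta_j|+\Delta)\}$ in $\alpha$. This grid has at most $C\kappa^{-2}$ points, so a round costs $O(mps)$ operations. Summing $2m$ over the rounds gives (2.2). ∎

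### A.2. The filter and its dual

Let $U_rg(x)=\mathrm Eg(rx+\sqrt{1-r^2}Z)$. Mehler's formula states that $U_rH_k=r^kH_k$.

The logistic law is a normal scale mixture (Andrews and Mallows (1974)). Indeed, let $V^2=2\sum_{l\ge1}E_l/l^2$, with independent standard exponential variables $E_l$. Then

$$\mathrm Ee^{-t^2V^2/2}=\prod_{l\ge1}(1+t^2/l^2)^{-1}=\frac{\pi t}{\sinh\pi t},$$

which is the logistic characteristic function. With $\tau_\alpha=(1+V^2/\alpha^2)^{-1/2}$, it follows that

$$f(\cdot,\alpha)=\tfrac12\,\mathrm E\,U_{\tau_\alpha}\mathrm{sign}=\tfrac12\sum_{k\text{ odd}}\varsigma_k\,\mathrm E(\tau_\alpha^k)H_k. \tag{A.3}$$

For any $\gamma\in(0,1)$,

$$e^{-kV^2/(2\alpha^2)}\le\tau_\alpha^k\le e^{-(1-\gamma)kV^2/(2\alpha^2)}+(1+\gamma)^{-k/2}.$$

Taking expectations shows that, uniformly in $\alpha\in[a,A]$ as the real number $k\to\infty$,

$$\log\mathrm E\tau_\alpha^k=-(1+o(1))\,\pi\sqrt k/\alpha. \tag{A.4}$$

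Finally, $\sum_k\varsigma_k^2r^k=(2/\pi)\arcsin r$. Hence $\sum_k\varsigma_k^2=1$, and $\varsigma_k^2\ge k^{-3/2}/C$ for odd $k$.

The next lemma collects classical properties of (3.1). We include a proof for completeness.

**Lemma 2.** *The function $q$ has the following properties.*

(i) *As $d\to\infty$, we have $\eta\sim2e^{-d\ell}$ for a constant $\ell=\ell(\rho)>0$, and $K\sim\log(1/\eta)/\Lambda(\rho)$.*

(ii) *$|q'(r_l)|\ge\eta/C$ for every $l$.*

(iii) *For each $\gamma\in(0,1)$ there is $c\in(0,1-\rho)$, independent of $d$, such that*

$$|z|^{(1+\gamma)K}\le|q(z)|\le|z|^{(1-\gamma)K}\qquad\text{whenever }|z|\le1,\ |z-1|\le c.$$

**Proof.** Put $\ell(\rho)=\pi\Lambda(\rho)/\{2(1-\rho^2)I(\rho)\}$. The Schwarz–Christoffel integral

$$\zeta(z)=\frac\pi{2I(\rho)}\int_1^z\frac{dx}{\sqrt{(x^2-\rho^2)(1-\rho^2x^2)}}$$

maps the upper half-plane onto the rectangle $(-\ell,\ell)\times(0,\pi)$. By symmetry under $z\mapsto1/\bar z$, it maps the upper half-disc onto the left half of the rectangle. By reflection, $\Phi_\rho=e^\zeta$ maps the unit disc slit along $[-\rho,\rho]$ conformally onto $\{e^{-\ell}<|w|<1\}$. It fixes $1$, and it sends the two sides of each point of the slit to conjugate points of the inner circle.

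As $x\to0$, we have $I(x)=\pi/2+O(x^2)$ and $\Lambda(x)=\{1+O(x^2)\}\operatorname{arccosh}(1/x)$. Thus both $\Lambda(x)$ and $\ell(x)$ equal $\log(2/x)+o(1)$. Choose $\eta_1\in(0,\rho]$ with $\ell(\eta_1)=d\,\ell(\rho)$, and consider the map $\Phi_{\eta_1}^{-1}(\Phi_\rho^d)$.

Its boundary values on the two sides of the slit agree, so it is analytic in the disc by Morera's theorem. On the unit circle it has modulus one and winding number $d$. It is therefore a Blaschke product of degree $d$ that fixes $1$. Its zeros are the points of the slit where $d\arg\Phi_\rho\equiv\pi/2\pmod\pi$, and these are the $r_l$. The map is thus $q$. It sends $[-\rho,\rho]$ onto $[-\eta_1,\eta_1]$, so $\eta_1=\eta$.

Logarithmic differentiation of $\Phi_\eta(q)=\Phi_\rho^d$ gives the rational identity

$$I(\rho)^2q'(z)^2(z^2-\rho^2)(1-\rho^2z^2)=d^2I(\eta)^2\{q(z)^2-\eta^2\}\{1-\eta^2q(z)^2\}.$$

Taking $z=r_l$ gives (ii), because $I(\eta)\ge\pi/2$. Taking $z=1$ and using $d=\ell(\eta)/\ell(\rho)$ gives $K=\Lambda(\eta)/\Lambda(\rho)$. Together with the expansions of $\Lambda$ and $\ell$, this proves (i).

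Each factor $b_r(z)=(z-r)/(1-rz)$ satisfies

$$1-|b_r(z)|^2=(1-|z|^2)\frac{1-r^2}{|1-rz|^2}.$$

Hence $\log|b_r(z)|/\log|z|\to(1+r)/(1-r)=b_r'(1)$ as $z\to1$ in the disc, uniformly in $|r|\le\rho$. Summing over the factors proves (iii). ∎

**Lemma 3.** *Under* (A1) *and* (A2), *for a suitable $C_4$ and large $d$, the filter satisfies the following.*

(i) *$\mathrm E\psi(Z)^2\le Cd^2$.*

(ii) *For $j\ne k$ and $g,\tilde g\in\mathcal G$,*

$$|\mathrm E\{\psi(X_j)f(X_k,\alpha)\}|\le2\eta,\qquad |\mathrm E\{\psi(X_j)(g-\tilde g)(X_k)\}|\le Cd^2\eta\,D(g,\tilde g).$$

(iii) *$\mathrm E\{\psi(Z)f(Z,\alpha)\}\ge\exp\{-(1+o(1))\pi\sqrt K/\alpha\}$ as $d\to\infty$, uniformly in $\alpha\in[a,A]$.*

**Proof.** On the unit circle $|q'|\le Cd$. Parseval's identity gives $\sum_kk^2q_k^2\le Cd^2$, and (i) follows from the lower bound on $\varsigma_k^2$.

On $|z|=\rho^{-1/2}$ we have $|q|\le C^d$, so $|q_k|\le C^d\rho^{k/2}$. For large $C_4$, the Taylor polynomial $\tilde q=\sum_{k\le C_4d}q_kz^k$ is therefore within $\eta$ of $q$ on $[-1,1]$. By (A.3) and Mehler's formula,

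$$\mathrm E\{\psi(X_j)f(X_k,\alpha)\}=\mathrm E\,\tilde q(\Sigma_{jk}\tau_\alpha) \tag{A.5}$$

for all $j$ and $k$.

On $[-\rho,\rho]$ we have $|\tilde q|\le2\eta$. Markov's inequality for polynomials then gives $|\tilde q'|\le Cd^2\eta$ on the same interval. Also $\partial_\alpha\tau_\alpha=\tau_\alpha(1-\tau_\alpha^2)/\alpha$ is bounded. For $j\ne k$, (A.5) is thus at most $2\eta$ in magnitude and is $Cd^2\eta$-Lipschitz in $\alpha$. This proves (ii).

For (iii), note that $q\ge-\eta$ on $[0,1]$ and $q>0$ on $(\rho,1]$. Lemma 2(iii) yields

$$\mathrm E\tilde q(\tau_\alpha)\ge\mathrm E\tau_\alpha^{(1+\gamma)K}-(1-c)^K-2\eta.$$

The last two terms are exponentially small in $K$. Apply (A.4), and then let $\gamma\to0$. ∎

The next lemma shows that a sigmoid of one covariate can be imitated by sigmoids of covariates that have correlations $r_l$ with it.

**Lemma 4.** *Fix $\gamma\in(0,1/4)$ and $\alpha\in[a,A]$, and write $f=f(\cdot,\alpha)$. For large $d$ there are real numbers $\nu_l$ with $|\nu_l|\le C/\eta$ such that*

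$$\Big\|f-\sum_l\nu_lU_{r_l}f\Big\|\le\exp\{-(1-2\gamma)\pi\sqrt K/\alpha\}.$$

**Proof.** Put

$$k_0=\lceil\gamma K\rceil,\qquad P(z)=\Big(\frac{1+z}2\Big)^{k_0},\qquad \nu_l=\frac{P(r_l)}{(1-r_l)q'(r_l)}.$$

The bound on $\nu_l$ follows from Lemma 2(ii). Since $1/q(z)=q(1/z)$, the residue theorem gives, for every $t>0$,

$$\theta_k:=1-\sum_l\nu_lr_l^k=\frac1{2\pi\mathrm i}\oint_{|z|=e^t}\frac{z^kP(z)q(1/z)}{z-1}\,dz.$$

On this contour $|q(1/z)|\le1$ and $|P(z)|\le e^{tk_0}$. The choice $t=1/(k+k_0)$ shows that

$$|\theta_k|\le e^2(k+k_0)\qquad\text{for all }k. \tag{A.6}$$

Now let $k\le(1-3\gamma)K$, and take $c$ from Lemma 2(iii). There is $c'>0$ such that, for all small $t$, we have $|1+z|/2\le e^{-c'}$ on the part of the contour where $|\arg z|>c/2$. Fix such a $t\le\min(c/2,c'\gamma/2)$, independent of $d$.

On that part of the contour, the numerator is at most $e^{tK-c'\gamma K}\le e^{-c'\gamma K/2}$ in modulus. On the remaining part $|1/z-1|\le c$, so Lemma 2(iii) bounds the numerator by

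$$e^{t\{k+k_0-(1-\gamma)K\}}\le e^{t-t\gamma K}.$$

Thus $\theta_k$ is exponentially small in $K$, uniformly over $k\le(1-3\gamma)K$.

By (A.3) and $\sum_k\varsigma_k^2=1$, the norm in the lemma is at most $\sup_k|\theta_k|\mathrm E\tau_\alpha^k$. By (A.4) and (A.6), the supremum over $k>(1-3\gamma)K$ is at most $\exp\{-(1-o(1))\pi\sqrt{(1-3\gamma)K}/\alpha\}$. The result follows because $\sqrt{1-3\gamma}>1-2\gamma$. ∎

### A.3. Proofs of Theorems 2 and 3

We use the standard bound for a median of means. Suppose the summands have variance at most $v^2$ and $N$ is large. By Chebyshev's inequality, each group mean is within $CvN^{-1/2}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance except with probability $p^{-2}$. The bound therefore holds for all $j$ except with probability $1/p$.

**Proof of Theorem 2.** Lemma 3(i) gives $\mathrm E\{Y^2\psi(X_j)^2\}\le Cd^2(\sigma^2+B^2)$. By Lemma 3(ii), the components other than $j$ contribute at most $2\eta B\le2BN^{-1/2}$ to $\mathrm E\{Y\psi(X_j)\}$. For large $C_5$, with probability at least $1-1/p$,

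$$\big|\hat\mu_j-\beta_j\mathrm E\{\psi(Z)f(Z,\alpha_j)\}\big|\le\lambda\qquad\text{for all }j. \tag{A.7}$$

On this event no inactive index is selected, and every $j$ with $|\beta_j|\mathrm E\{\psi(Z)f(Z,\alpha_j)\}>2\lambda$ is selected. Lemma 2(i) gives $K\sim(\log\sqrt N)/\Lambda(\rho)$ and $\log d=o(\sqrt K)$. Lemma 3(iii) completes the proof. ∎

**Proof of Theorem 3.** Put $\gamma_1=\min(\gamma,\gamma_0)/4$ and $\Delta=s^{\gamma_1}\sigma N^{-1/2}$. Run the algorithm of Section 2 with $\Delta_0=e^s\sigma$, $\delta=1/p$ and $T=\lceil\log_2(\Delta_0/\Delta)\rceil$. Then $T\le2s+\log N\le3p$. By (2.2) and (B1), the number of observations used is at most

$$s^{o(1)}\big(s^2+s\log N+Ns^{-2\gamma_1}\big)\log p=o(n).$$

Half of the sample is therefore enough.

Condition on the event of Theorem 1, and let $\mathcal S=\{j:\hat g_j\ne0\}\subset\mathcal M_*$. The residual regression function $F=\sum_j(g_j-\hat g_j)$ satisfies $\|F\|_\infty\le Cs\Delta\le\sigma$ for large $s$.

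On the second half of the sample, apply (3.3) to the residuals, for $j\notin\mathcal S$. Use the filter of level $s^{-1-2\gamma_1}$ and $\lambda=C_6d\sigma N^{-1/2}$. The summands have variance at most $Cd^2\sigma^2$. By Lemma 3(ii) and $d=O(\log s)$, the components other than $j$ contribute at most

$$Cd^2\eta s\Delta=o(\sigma N^{-1/2})$$

to their mean. For large $C_6$, (A.7) thus holds for all $j\notin\mathcal S$, except with probability $1/p$.

Let $\hat{\mathcal M}$ be the union of $\mathcal S$ and the screened set. Then $\hat{\mathcal M}\subset\mathcal M_*$. Since $K\sim(1+2\gamma_1)(\log s)/\Lambda(\rho)$ and $\sqrt{1+2\gamma_1}<1+\gamma$, Lemma 3(iii) gives the other inclusion. ∎

### A.4. Proof of Theorem 4

We spread the weights of Lemma 4 over many weak covariates at random positions. Second moment calculations with a random support are standard in sparse regression; see Ingster, Tsybakov, and Verzelen (2010) and Cai and Guo (2017). By scaling, take $\sigma=1$.

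Let $d$ be the smallest odd integer with $\eta\le s^{-1+\gamma/4}$. By Lemma 2(i), $\eta\ge s^{-1+\gamma/4}/C$ and $d=O(\log s)$. Apply Lemma 4 with $\gamma/4$ in place of $\gamma$, and put

$$\bar f=f-\sum_l\nu_lU_{r_l}f,\qquad b=N^{-1/2}e^{(1-\gamma)\mathcal E(s)/\alpha},$$

$$u=\lfloor(s-1)/d\rfloor,\qquad w=b\max_l|\nu_l|/u.$$

For large $s$ we have $\|\bar f\|\le e^{-(1-3\gamma/4)\mathcal E(s)/\alpha}$ and $w\le Cbd\,s^{-\gamma/4}$. Also $b=N^{-1/2}s^{o(1)}$ and $N\ge s^2$. Hence

$$b^2\|\bar f\|^2=o(1/N),\qquad w^2=o(1/N),\qquad b+sw=o(1). \tag{A.8}$$

*The design.* Let $M=\lfloor p^{c_0}\rfloor$ and $v=\lceil sp^{c_0}\rceil$. Take $M$ independent blocks. Each consists of a standard normal *center* $X_0$ and the covariates

$$X_{l,i,t}=r_lX_0+\sqrt{1-r_l^2}\,Z_{l,i,t},\qquad |l|\le(d-1)/2,\quad 1\le i\le u,\quad 1\le t\le v,$$

where the $Z_{l,i,t}$ are further independent standard normal variables. Condition (B1) gives $s^2\le p^{1-3c_0}$, so the blocks contain at most $Msv\le p$ covariates for large $s$. Add independent covariates to reach $p$. The design is nonsingular. Its off-diagonal correlations are $0$, $r_l$ or $r_lr_{l'}$, so (A1) holds.

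*The alternatives.* Fix a block. For each pair $(l,i)$, choose $\omega(l,i)$ independently and uniformly from $\{1,\dots,v\}$. Give the center the coefficient $b$, give $X_{l,i,\omega(l,i)}$ the coefficient $-b\nu_l/u$, and set all other coefficients to zero. There are at most $s$ nonzero coefficients, and their absolute sum is at most $b+sw\le1$.

The regression function is $F_\omega=b\bar f(X_0)+G_\omega$, where

$$G_\omega=-\sum_{l,i}\frac{b\nu_l}u\big\{f(X_{l,i,\omega(l,i)})-U_{r_l}f(X_0)\big\}.$$

Given $X_0$, the terms of $G_\omega$ are independent, centered and bounded by $w$. Moreover, $|F_\omega|\le1$ and $|b\bar f|\le1$.

*The second moment.* Let $\omega'$ be an independent copy of $\omega$, and let $W$ be the number of pairs $(l,i)$ at which they agree. For fixed $\omega$ and $\omega'$, (A.8) and $N\ge s^2$ give

$$\mathrm E(F_\omega F_{\omega'})\le b^2\|\bar f\|^2+w^2W,\qquad \mathrm EF_\omega^4\le8b^2\|\bar f\|^2+24s^2w^4=o(1/N).$$

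Let $P_0$ be the law of the sample when all coefficients vanish. Let $\bar P$ be the mixture of the alternatives over $\omega$. The Gaussian likelihood ratio, the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and $n/N=\log p$ give

$$\mathrm E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=\mathrm E_{\omega,\omega'}\big(\mathrm E_{\boldsymbol X}e^{F_\omega F_{\omega'}}\big)^n\le p^{o(1)}\,\mathrm Ee^{nw^2W}.$$

The variable $W$ is binomial, with at most $s$ trials and success probability $1/v$. Since $e^{nw^2}=p^{o(1)}$,

$$\mathrm Ee^{nw^2W}\le\exp(se^{nw^2}/v)\le\exp(p^{o(1)-c_0})\to1.$$

By the Cauchy–Schwarz inequality, every event $\mathcal A$ therefore satisfies

$$\bar P(\mathcal A)\le p^{o(1)}P_0(\mathcal A)^{1/2}. \tag{A.9}$$

The bound is the same for every block.

*Conclusion.* Let $\mathcal A_k$ be the event that $\hat{\mathcal M}$ contains the center of block $k$ and at most $1+p^{c_0/2}$ centers in all. At most $1+p^{c_0/2}$ of these events can occur together. Some block $k$ thus has

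$$P_0(\mathcal A_k)\le(1+p^{c_0/2})/M.$$

By (A.9), some alternative in that block gives $\mathcal A_k$ probability at most $p^{o(1)-c_0/4}$, which tends to zero. Under this alternative, the center of block $k$ has coefficient $b$ and all other centers are inactive. Taking $j$ to be that center, the event in Theorem 4 is contained in $\mathcal A_k$. ∎

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *Adv. Neural Inf. Process. Syst.* **25**.

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *J. Roy. Statist. Soc. Ser. B* **36**, 99-102.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* **37**, 373-384.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**, 615-646.

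Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* **106**, 544-557.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* **150**, 1037-1058.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *Theory of Cryptography Conference*.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38**, 2282-2313.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476-1526.

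Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *IEEE Symposium on Foundations of Computer Science*.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* **132**, 1-63.

Klusowski, J. M. and Tian, P. M. (2021). Nonparametric variable screening with optimal decision stumps. *International Conference on Artificial Intelligence and Statistics*. arXiv:2011.02683.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Statist.* **2**, 90-102.

Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* **37**, 3779-3821.

Ng, T. W. and Tsang, C. Y. (2015). Chebyshev–Blaschke products: solutions to certain approximation problems and differential equations. *J. Comput. Appl. Math.* **277**, 106-114.

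Nguyen, Q., Mondelli, M. and Montúfar, G. (2021). Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *International Conference on Machine Learning*. arXiv:2012.11654.

Oymak, S. and Soltanolkotabi, M. (2020). Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory* **1**, 84-105.

Panigrahi, A., Shetty, A. and Goyal, N. (2020). Effect of activation functions on the training of overparametrized neural nets. *International Conference on Learning Representations*. arXiv:1908.05660.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728-5741.

Wu, S., Xue, H., Wu, Y. and Wu, H. (2014). Variable selection for sparse high-dimensional nonlinear regression models by combining nonnegative garrote and sure independence screening. *Statist. Sinica* **24**, 1365-1387.

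Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217-242.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Conference on Learning Theory*.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**, 2541-2563.
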